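\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ineq}{\preccurlyeq}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\tu}[1]{\langle #1\rangle}
\newcommand{\val}[2][\MM,v]{\lVert #2\rVert_{#1}}
\newcommand{\prv}[1]{\lvert #1\rvert_{\Sigma}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\Mean}{\mathrm{Mean}}

\begin{document}

\title{Fuzzy inequational logic with implications:\\
  criteria for exact and Pavelka-style completeness}
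\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We extend Vychodil's completeness theorem for graded inequalities to
  implications between inequalities, interpreted by the multiplication and
  the residuum of a complete residuated lattice. Over every such lattice, if
  a theory uses finitely many truth degrees, then each degree of entailment
  is attained by a single finite proof. One deduction rule has a semantic
  part which is isotone but need not preserve suprema. We characterize the
  sets of degrees for which this exact completeness holds. For unrestricted
  theories, our system is Pavelka-style complete over every lattice which
  admits complete finitary systems for all languages. For a continuous
  t-norm, this happens if and only if one explicit function of one variable
  is left-continuous. The product t-norm qualifies, although its residuum is
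  discontinuous. The results also hold for orders which are antisymmetric
  relative to a similarity, which answers a question of Vychodil.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with finite proofs for graded statements about
ordered algebras. Our starting point is the fuzzy inequational logic of
Vychodil~\cite{Vy:Fil}. Its formulas are inequalities $t \ineq t'$ between
terms, and its theories assign to the formulas degrees from a complete
residuated lattice $\LL$. The main theorem of~\cite{Vy:Fil} says that, over
any $\LL$, the degree to which an inequality is entailed equals the supremum
of the degrees of its proofs. This is completeness in the style of
Pavelka~\cite{Pav,Haj}. The remarks following that theorem point out two
limitations. The formulas are atomic, whereas for logics with implication
this kind of completeness depends on continuity of the connectives. In
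addition, the supremum need not be reached by any proof.

We address both limitations. Our formulas are implications
$\varphi_1\cdots\varphi_n \Rightarrow \psi$ between inequalities. The
premises are combined by the multiplication of $\LL$, and $\Rightarrow$ is
interpreted by the residuum. The case $n = 0$ gives the formulas
of~\cite{Vy:Fil}. Graded cancellation laws, symmetry, and antitony of an
operation are examples with $n = 1$. We give one deductive system with three
kinds of rules and prove the following.
\begin{itemize}
\item
  \emph{Exact completeness} (Theorem~\ref{th:exact}). Let $\LL$ be arbitrary
  and let the degrees used by a theory form what we call a Noetherian set.
  Then the degree of entailment of every formula is the degree of one finite
  proof. All finite sets are Noetherian, and the theory may have infinitely
  many formulas. For other sets of degrees, no sound finitary system has this
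  property in all languages.
\item
  \emph{Pavelka-style completeness} (Theorem~\ref{th:pav}). For unrestricted
  theories, the system is complete over every $\LL$ for atomic conclusions.
  It is complete for all conclusions in all languages if and only if $\LL$
  satisfies a condition called envelope compactness. If the condition fails,
  no other finitary system does better.
\item
  \emph{Continuous t-norms} (Theorem~\ref{th:tnorm}). For these, the
  condition is equivalent to left-continuity of
  $a \mapsto \bigwedge_c (c \rightarrow (a \vee c^2))$, and it can be read off
  the ordinal sum decomposition. Over the product t-norm, a complete system
  consists of cut, substitution, and a rule which takes geometric means
  (Theorem~\ref{th:mean}).
\end{itemize}
We also treat disjunctive assumptions (Theorem~\ref{th:cases}) and settle the
problem in~\cite[Remark~1(c)]{Vy:Fil} on orders which are antisymmetric
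relative to a similarity (Theorem~\ref{th:sim}). One of our rules computes
its degree by an infimum in $\LL$. In general this computation is only
isotone, so we use a wider notion of a rule than~\cite{Vy:Fil}, see
Remark~\ref{rem:compl}(b).

The closest earlier work is the fuzzy Horn logic of B\v{e}lohl\'avek and
Vychodil~\cite{BeVy}, which extends fuzzy equational logic~\cite{Be}, and the
rational fuzzy attribute logic~\cite{Vy:Rfal}, which is Pavelka-style complete
over the \L ukasiewicz and product t-norms but not over the minimum. In these
logics, premises carry weights and are combined by the infimum, so their
formulas differ from ours. Quantitative algebra~\cite{MPP,MSV} uses thresholds
as premises and obtains completeness with an infinitary rule. Theories for
which that rule is redundant are studied by Mio~\cite{Mio} and characterized
categorically by Mio and Riba~\cite{MiRi}. For propositional product logic,
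Bacci et al.~\cite{BMPP} prove completeness for finite theories and show that
Pavelka-style completeness fails in general. They recover it for theories in
normal form over finitely many variables when models avoid the bottom value.
Guller's calculus for first-order product logic~\cite{Gu} is refutation
complete under an infinitary consistency condition. Our result for the product
t-norm concerns a smaller class of formulas, but it restricts neither the
theory nor the models.

Several ingredients are borrowed. The term model is that of~\cite{Be,Vy:Fil}.
The case of atomic conclusions is the least model argument of fuzzy logic
programming~\cite{Vo}. Our finiteness argument follows the Hilbert basis
theorem and the finiteness of absorptive polynomials in semiring
provenance~\cite{DGNT}. Linear duality is used as a tool for completeness
in~\cite{BMPP}.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:synsem}
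defines the logic. Section~\ref{sec:compl} deals with general $\LL$ and
Section~\ref{sec:tnorm} with continuous t-norms. Section~\ref{sec:appl}
contains the application to similarity-based orders.

\section{Preliminaries}\label{sec:prelim}
We fix notation for truth degrees and for models, and we state the classic
facts that the proofs use.

\subsection{Complete Residuated Lattices}
Throughout, $\LL = \tu{L,\wedge,\vee,\otimes,\rightarrow,0,1}$ is
a \emph{complete residuated lattice}: a complete lattice with bounds $0$
and $1$, carrying a commutative monoid operation $\otimes$ with unit $1$, such
that $a \otimes b \leq c$ iff $a \leq b \rightarrow c$. It follows that
$\otimes$ distributes over all suprema and that $a \otimes b \leq a$. We call
$\LL$ a \emph{chain} if it is linearly ordered. Let $\NN = \{0,1,\ldots\}$.
Tuples are ordered componentwise. For $c \in L^m$ and $k \in \NN^m$ we write
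$c^k = c_1^{k_1} \otimes \cdots \otimes c_m^{k_m}$, empty products being $1$.
Note that $k \leq k'$ implies $c^{k'} \leq c^k$.

A \emph{continuous t-norm} is a continuous $\otimes$ on $L = [0,1]$. We use
the Mostert--Shields theorem in the following form, see~\cite{KMP}. If $u$ is
idempotent, then $u \otimes x = \min(u,x)$ for all $x$. The non-idempotent
elements form a union of disjoint open intervals $(l,r)$ with idempotent
endpoints, whose closures are called \emph{components}. Each component has
a \emph{generator}, that is, a decreasing homeomorphism
$g\colon [l,r] \to [0,g(l)] \subseteq [0,\infty]$ with
\begin{align*}
  g(x \otimes y) = \min\bigl(g(x) + g(y),\, g(l)\bigr).
\end{align*}
A component is itself a complete residuated lattice. If $g(l) < \infty$, it is
isomorphic to $[0,1]$ with the \emph{\L ukasiewicz} t-norm $\max(0,x+y-1)$.
Otherwise it is isomorphic to $[0,1]$ with the \emph{product} t-norm $xy$.

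\subsection{Well-Quasi-Orders}
A quasi-order $\sqsubseteq$ is a \emph{well-quasi-order} if every infinite
sequence has indices $i < j$ with $x_i \sqsubseteq x_j$. By \emph{Dickson's
lemma}, every infinite sequence in $\NN^m$ has an infinite non-decreasing
subsequence. Hence every subset of $\NN^m$ has finitely many minimal elements.
By \emph{Higman's lemma}~\cite{Hig}, finite words over a well-quasi-order are
well-quasi-ordered when $x_1\cdots x_n$ is put below each word that has
a subsequence $y_1\cdots y_n$ with $x_i \sqsubseteq y_i$ for all $i$.

\subsection{Algebras with Fuzzy Order}
Let $F$ be a set of function symbols of finite arities. As in~\cite{Vy:Fil},
an \emph{algebra with $\LL$-order} is a non-empty $F$-algebra $\MM$ with a map
${\ineq}\colon M \times M \to L$ such that
\begin{gather}
  (x \ineq y) = (y \ineq x) = 1 \text{ iff } x = y, \label{eqn:ref}\\
  (x \ineq y) \otimes (y \ineq z) \leq (x \ineq z), \label{eqn:tra}\\
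  (x_1 \ineq y_1) \otimes \cdots \otimes (x_n \ineq y_n) \leq
  \bigl(f^{\MM}(x_1,\ldots,x_n) \ineq f^{\MM}(y_1,\ldots,y_n)\bigr)
  \label{eqn:com}
\end{gather}
for all elements of $M$ and all $n$-ary $f \in F$.

\section{Syntax and Semantics of Implications between Inequalities}
\label{sec:synsem}
We define entailment first and the deductive system afterwards.

\subsection{Formulas, Models, and Semantic Entailment}
A \emph{language} consists of $F$ and a set $X$ of variables such that the set
of terms is non-empty. An \emph{atom} is an inequality $s \ineq t$ between
terms. A \emph{formula} is an expression $\Gamma \Rightarrow \psi$, where
$\Gamma$ is a finite multiset of atoms and $\psi$ is an atom. Multisets are
written multiplicatively. If $\Gamma$ is empty, we identify the formula
with $\psi$. A \emph{weighted formula} is a pair $\tu{\chi,a}$ of a formula
and a degree.

Let $\MM$ be an algebra with $\LL$-order and let $v\colon X \to M$ be
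a valuation. With $\val{t}$ denoting the value of a term, we put
\begin{align*}
  \val{s \ineq t} &= \bigl(\val{s} \ineq \val{t}\bigr), \\
  \val{\varphi_1\cdots\varphi_n} &=
  \val{\varphi_1} \otimes \cdots \otimes \val{\varphi_n}, \\
  \val{\Gamma \Rightarrow \psi} &= \val{\Gamma} \rightarrow \val{\psi}.
\end{align*}
We say that $\tu{\chi,a}$ \emph{holds} in $\tu{\MM,v}$ if $a \leq \val{\chi}$.
A substitution $\sigma$ maps variables to terms and acts on formulas in the
usual way, so that
\begin{align}
  \val{\sigma\chi} = \val[\MM,w]{\chi},
  \quad\text{where } w(x) = \val{\sigma(x)}.
  \label{eqn:subst}
\end{align}
The pair $\tu{\MM,v}$ is \emph{generated} if each element of $M$ is the value
of a term under~$v$. In that case, every valuation $w$ in $\MM$ arises from
some $\sigma$ as in~\eqref{eqn:subst}.

A \emph{theory} is a map $\Sigma$ from formulas to $L$. A \emph{model}
of $\Sigma$ is an $\MM$ in which each $\tu{\chi,\Sigma(\chi)}$ holds under all
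valuations. The \emph{degree of entailment} is
\begin{align*}
  \val[\Sigma]{\chi} = \textstyle\bigwedge\bigl\{\val{\chi};\,
  \MM \text{ is a model of } \Sigma,\ v\colon X \to M\bigr\}.
\end{align*}
If $\chi$ is an atom and $\Sigma$ vanishes outside atoms, this is the degree
considered in~\cite{Vy:Fil}.

\subsection{Proofs and Provability Degrees}
Any formula can be written as $\bphi^\alpha \Rightarrow \psi$. Here
$\bphi = \tu{\varphi_1,\ldots,\varphi_m}$ lists the distinct premises,
$m \geq 0$, and $\bphi^k$ denotes the multiset
$\varphi_1^{k_1}\cdots\varphi_m^{k_m}$. \emph{The letter $\alpha$ always
denotes an element of $\NN^m$ all of whose entries are positive.}

\begin{definition}
  For $W \subseteq \NN^m \times L$ and $c \in L^m$, put
  \begin{align*}
    P_W(c) &= \textstyle\bigvee_{\tu{k,a} \in W} a \otimes c^k, &
    E_\alpha(W) &=
    \textstyle\bigwedge_{c \in L^m}\bigl(c^\alpha \rightarrow P_W(c)\bigr).
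  \end{align*}
  We call $E_\alpha(W)$ the \emph{envelope} of $W$ at $\alpha$.
\end{definition}

Thus $E_\alpha(W)$ is the greatest $b$ with $b \otimes c^\alpha \leq P_W(c)$
for all $c$. It is isotone in $W$. Taking $c = \tu{1,\ldots,1}$ gives
\begin{align}
  E_\alpha(W) \leq \textstyle\bigvee_{\tu{k,a} \in W} a,
  \label{eqn:top}
\end{align}
with equality if $m = 0$.

The \emph{axioms} are all formulas of the forms
\begin{gather*}
  \varphi \Rightarrow \varphi, \qquad t \ineq t, \qquad
  (t \ineq t')(t' \ineq t'') \Rightarrow t \ineq t'', \\
  (s_1 \ineq t_1)\cdots(s_n \ineq t_n) \Rightarrow
  f(s_1,\ldots,s_n) \ineq f(t_1,\ldots,t_n).
\end{gather*}
The rules of \emph{cut}, \emph{invariance}, and \emph{envelope} are
\begin{gather*}
  \Cut\colon\ \frac{\tu{\Gamma \Rightarrow \varphi,a},\
    \tu{\Delta\varphi \Rightarrow \psi,b}}{
    \tu{\Gamma\Delta \Rightarrow \psi, a \otimes b}},
  \qquad
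  \Inv\colon\ \frac{\tu{\chi,a}}{\tu{\sigma\chi,a}}, \\[1ex]
  \Env\colon\ \frac{\tu{\bphi^{k_1} \Rightarrow \psi,a_1},\ldots,
    \tu{\bphi^{k_n} \Rightarrow \psi,a_n}}{
    \tu{\bphi^\alpha \Rightarrow \psi,\,
      E_\alpha(\{\tu{k_1,a_1},\ldots,\tu{k_n,a_n}\})}},
\end{gather*}
where $k_1,\ldots,k_n \in \NN^m$. The degree computed by $\Env$ depends only
on the exponents and on $a_1,\ldots,a_n$, and not on the terms or the theory.

A \emph{proof} from $\Sigma$ is a finite sequence of weighted formulas. Each
member is of the form $\tu{\chi,\Sigma(\chi)}$ or $\tu{\chi,0}$, or is an
axiom with degree $1$, or follows from earlier members by a rule. We write
$\Sigma \vdash \tu{\chi,a}$ if some proof ends with $\tu{\chi,a}$. The
\emph{degree of provability} $\prv{\chi}$ is the supremum of all such $a$.

In negative results, a \emph{finitary system} means any set of weighted axioms
and of rules with finitely many weighted premises, fixed independently of the
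theory. It is \emph{sound} if it proves $\tu{\chi,a}$ from $\Sigma$ only when
$a \leq \val[\Sigma]{\chi}$. It is \emph{Pavelka-style complete} if its degrees
of provability equal $\val[\Sigma]{\chi}$ for all $\Sigma$ and $\chi$. In any
finitary system, a proof from $\Sigma$ is also a proof from each theory that
agrees with $\Sigma$ on the formulas occurring in the proof.

\section{Completeness over Complete Residuated Lattices}\label{sec:compl}
We first express each degree of entailment as the envelope of a possibly
infinite set. Then we determine when a finite subset suffices.

\begin{lemma}\label{le:sound}
  If $\Sigma \vdash \tu{\chi,a}$, then $a \leq \val[\Sigma]{\chi}$. Moreover,
  $\Cut$ and $\Env$ preserve the property of holding in a fixed pair
  $\tu{\MM,v}$, even if $\Env$ is allowed infinitely many premises.
\end{lemma}
\begin{proof}
  The axioms hold to degree $1$ by \eqref{eqn:ref}--\eqref{eqn:com}. For
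  $\Cut$, the inequalities $a \otimes \val{\Gamma} \leq \val{\varphi}$ and
  $b \otimes \val{\Delta} \otimes \val{\varphi} \leq \val{\psi}$ give
  $a \otimes b \otimes \val{\Gamma\Delta} \leq \val{\psi}$. For $\Env$, let
  $\tu{\bphi^k \Rightarrow \psi,a}$ hold for all $\tu{k,a} \in W$ and put
  $c_j = \val{\varphi_j}$. Then
  $E_\alpha(W) \otimes c^\alpha \leq P_W(c) \leq \val{\psi}$. Finally, $\Inv$
  preserves the property of holding under all valuations by~\eqref{eqn:subst}.
\end{proof}

\begin{lemma}\label{le:term}
  Let $e$ map atoms to $L$ so that
  $e(\theta_1) \otimes \cdots \otimes e(\theta_n) \leq e(\theta)$ for each
  axiom $\theta_1\cdots\theta_n \Rightarrow \theta$. Then there is a generated
  pair $\tu{\MM,v}$ with $\val{\theta} = e(\theta)$ for all atoms $\theta$.
\end{lemma}
\begin{proof}
  Put $s \sim t$ iff $e(s \ineq t) = e(t \ineq s) = 1$. By the axioms, $\sim$
  is a congruence of the term algebra. By transitivity, $e(s \ineq t)$ depends
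  only on the classes $[s]$ and~$[t]$. Let $\MM$ be the quotient algebra with
  $([s] \ineq [t]) = e(s \ineq t)$. Condition~\eqref{eqn:ref} is the
  definition of $\sim$, while \eqref{eqn:tra} and \eqref{eqn:com} come from
  the axioms. For $v(x) = [x]$, each term $t$ has value $[t]$.
\end{proof}

Fix a formula $\chi$ of the form $\bphi^\alpha \Rightarrow \psi$. For a set $S$
of weighted formulas, let $S^*$ be the least set which is closed under $\Cut$
and contains $S$, all axioms with degree $1$, and all formulas with
degree $0$. Put
\begin{align*}
  W(S) = \bigl\{\tu{k,a} \in \NN^m \times L;\,
  \tu{\bphi^k \Rightarrow \psi,a} \in S^*\bigr\}.
\end{align*}

\begin{lemma}\label{le:model}
  For each $S$ and $c \in L^m$, there is a generated pair $\tu{\MM,v}$ in
  which all members of $S$ hold and
  $\val{\chi} \leq c^\alpha \rightarrow P_{W(S)}(c)$.
\end{lemma}
\begin{proof}
  For an atom $\theta$, put
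  $e(\theta) = \bigvee\{a \otimes c^k;\,
  \tu{\bphi^k \Rightarrow \theta,a} \in S^*\}$. Let
  $\tu{\theta_1\cdots\theta_n \Rightarrow \theta,b} \in S^*$. Whenever
  $\tu{\bphi^{k_i} \Rightarrow \theta_i,a_i} \in S^*$ for $i = 1,\ldots,n$,
  we can apply $\Cut$ $n$ times to get
  \begin{align*}
    \tu{\bphi^{k_1+\cdots+k_n} \Rightarrow \theta,\,
      b \otimes a_1 \otimes \cdots \otimes a_n} \in S^*.
  \end{align*}
  Since $\otimes$ distributes over suprema, it follows that
  $b \otimes e(\theta_1) \otimes \cdots \otimes e(\theta_n) \leq e(\theta)$.
  So Lemma~\ref{le:term} applies, and all members of $S^*$ hold in the
  resulting pair. The axiom $\varphi_j \Rightarrow \varphi_j$ gives
  $e(\varphi_j) \geq c_j$, whence $\val{\bphi^\alpha} \geq c^\alpha$. Since
  $e(\psi) = P_{W(S)}(c)$ and $\rightarrow$ is antitone in its first argument,
  the claim follows.
\end{proof}

For a theory $\Sigma$, let $S_\Sigma$ consist of all
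$\tu{\sigma\chi',\Sigma(\chi')}$, where $\chi'$ is a formula and $\sigma$ is
a substitution. Each member of $S_\Sigma^*$ is provable from $\Sigma$ using
$\Inv$ and $\Cut$.

\begin{lemma}\label{le:env}
  For any theory $\Sigma$, we have
  $\val[\Sigma]{\chi} = E_\alpha(W(S_\Sigma))$. Moreover,
  $\Sigma \vdash \tu{\chi,E_\alpha(U)}$ for each finite
  $U \subseteq W(S_\Sigma)$.
\end{lemma}
\begin{proof}
  The inequality $\geq$ follows from Lemma~\ref{le:sound}. For $\leq$, take
  $c \in L^m$ and apply Lemma~\ref{le:model} to $S_\Sigma$. The pair is
  generated, so $\MM$ is a model of $\Sigma$ by~\eqref{eqn:subst}. Hence
  $\val[\Sigma]{\chi} \leq c^\alpha \rightarrow P_{W(S_\Sigma)}(c)$ for
  all $c$. For the last claim, concatenate proofs of the weighted formulas
  corresponding to $U$ and apply $\Env$ once.
\end{proof}

\subsection{Exact Completeness}
\begin{definition}
  For $D \subseteq L$, let $D^\otimes$ be the set of all finite products of
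  elements of $D$, including $1$. We call $D$ \emph{Noetherian} if each subset
  of $D^\otimes$ has the same supremum as one of its finite subsets. A theory
  is \emph{$D$-valued} if its values lie in $D \cup \{0,1\}$.
\end{definition}

\begin{lemma}\label{le:noeth}
  If $\geq$ is a well-quasi-order on $D$, in particular if $D$ is finite, then
  $D$ is Noetherian. If $\LL$ is a chain, then $D$ is Noetherian iff it
  contains no infinite strictly increasing sequence.
\end{lemma}
\begin{proof}
  Let $\geq$ be a well-quasi-order on $D$. If $D$ is not Noetherian, we can
  choose $s_0,s_1,\ldots \in D^\otimes$ with $s_j \nleq \bigvee_{i<j} s_i$ for
  all $j$. Write each $s_j$ as the product of a word over $D$. By Higman's
  lemma, there are $i < j$ such that the letters of the $i$th word dominate
  those of a subsequence of the $j$th word. Deleting factors cannot decrease
  a product, so $s_i \geq s_j$, a contradiction.

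  In a chain, $\geq$ is a well-quasi-order on $D$ iff $D$ has no infinite
  strictly increasing sequence. Such a sequence, if it exists, shows that $D$
  is not Noetherian.
\end{proof}

The point of the next lemma is that one finite set serves for all $c \in L^m$,
although the entries of $c$ are not confined to $D^\otimes$.

\begin{lemma}\label{le:basis}
  If $D$ is Noetherian and $W \subseteq \NN^m \times (D^\otimes \cup \{0\})$,
  then $P_W = P_U$ for some finite $U \subseteq W$.
\end{lemma}
\begin{proof}
  Say that $U$ \emph{absorbs} $\tu{k,a}$ if
  $a \leq \bigvee\{a';\, \tu{k',a'} \in U,\ k' \leq k\}$. In this case
  $a \otimes c^k \leq P_U(c)$ for all $c$. So it is enough to find a finite
  $U \subseteq W$ absorbing every member of $W$. If there is none, we can
  choose an infinite sequence $\tu{k_j,a_j} \in W$ in which no member is
  absorbed by the set of its predecessors. This property passes to
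  subsequences, so by Dickson's lemma we may assume
  $k_0 \leq k_1 \leq \cdots$. Then $a_j \nleq \bigvee_{i<j} a_i$ for all $j$.
  Thus $\{a_j;\, j \in \NN\}$ is a subset of $D^\otimes$ whose supremum is not
  that of a finite subset, a contradiction.
\end{proof}

\begin{theorem}[exact completeness]\label{th:exact}
  For any complete residuated lattice $\LL$ and $D \subseteq L$, the following
  are equivalent.
  \begin{itemize}
  \item[(i)]
    $D$ is Noetherian.
  \item[(ii)]
    In every language, $\Sigma \vdash \tu{\chi,\val[\Sigma]{\chi}}$ for all
    $D$-valued theories $\Sigma$ and all formulas $\chi$.
  \item[(iii)]
    Every language has a sound finitary system which proves
    $\tu{\psi,\val[\Sigma]{\psi}}$ from $\Sigma$ whenever $\psi$ is an atom
    and $\Sigma$ is a $D$-valued theory vanishing outside atoms.
  \end{itemize}
\end{theorem}
\begin{proof}
  Assume (i) and let $\Sigma$ be $D$-valued. All degrees in $S_\Sigma^*$ lie
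  in $D^\otimes \cup \{0\}$. By Lemma~\ref{le:basis},
  $E_\alpha(W(S_\Sigma)) = E_\alpha(U)$ for a finite
  $U \subseteq W(S_\Sigma)$. Now (ii) follows from Lemma~\ref{le:env}. By
  Lemma~\ref{le:sound}, (ii) implies (iii).

  Suppose that (i) fails, as witnessed by $B \subseteq D^\otimes$. Then $B$ is
  infinite, so $0 \neq 1$. We build a directed graph with two distinguished
  vertices $o$ and $o'$. For each $s \in B$, write
  $s = d_1 \otimes \cdots \otimes d_n$ with $n \geq 2$ and
  $d_i \in D \cup \{1\}$. Add a path from $o$ to $o'$ through new vertices,
  with edges labeled $d_1,\ldots,d_n$. Take the vertices as constants and let
  $X = \emptyset$. Let $\Sigma(x \ineq y)$ be the label of the edge from $x$
  to $y$ if there is one, and let $\Sigma$ be $0$ elsewhere.
  By~\eqref{eqn:tra}, $\val[\Sigma]{o \ineq o'} \geq \bigvee B$.

  In any finitary system, a proof from $\Sigma$ is a proof from the theory
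  $\Sigma_0$ which retains only the paths indexed by some finite
  $B_0 \subseteq B$. For vertices $x$ and $y$, let $(x \ineq y)$ be the
  supremum of the products of labels along directed paths from $x$ to $y$ that
  use retained edges only, the empty path included. Distributivity
  gives~\eqref{eqn:tra}. For $x \neq y$, one of $(x \ineq y)$ and
  $(y \ineq x)$ is $0$ because the graph is acyclic, and~\eqref{eqn:ref}
  follows. Condition~\eqref{eqn:com} is trivial for constants. We have a model
  of $\Sigma_0$ in which $(o \ineq o') = \bigvee B_0 < \bigvee B$. So no proof
  in a sound system reaches $\val[\Sigma]{o \ineq o'}$, and (iii) fails.
\end{proof}

\subsection{Pavelka-Style Completeness}
We now allow theories with arbitrary values.

\begin{definition}
  $\LL$ is \emph{envelope compact} if, for all $m$, $\alpha$, and
  $W \subseteq \NN^m \times L$,
  \begin{align}
    E_\alpha(W) = \textstyle\bigvee\{E_\alpha(U);\,
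    U \subseteq W \text{ is finite}\}.
    \label{eqn:ec}
  \end{align}
\end{definition}

The inequality $\geq$ in~\eqref{eqn:ec} always holds, and for $m = 0$ so does
equality.

\begin{theorem}[Pavelka-style completeness]\label{th:pav}
  Let $\LL$ be any complete residuated lattice. Then
  $\prv{\psi} = \val[\Sigma]{\psi}$ for all theories $\Sigma$ and all atoms
  $\psi$, even if $\Env$ is omitted. Moreover, the following are equivalent.
  \begin{itemize}
  \item[(i)]
    $\LL$ is envelope compact.
  \item[(ii)]
    In every language, $\prv{\chi} = \val[\Sigma]{\chi}$ for all theories
    $\Sigma$ and formulas $\chi$.
  \item[(iii)]
    Every language has a Pavelka-style complete finitary system.
  \end{itemize}
\end{theorem}
\begin{proof}
  For an atom $\psi$, Lemma~\ref{le:env} says that $\val[\Sigma]{\psi}$ is the
  supremum of all $a$ with $\tu{\psi,a} \in S_\Sigma^*$. Together with
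  soundness, this proves the first claim. Lemmas~\ref{le:sound}
  and~\ref{le:env} also show that (i) implies (ii), and (ii) trivially
  implies~(iii).

  Assume (iii). We may suppose $0 \neq 1$. Given $\alpha$ and $W$, take atoms
  $\varphi_1,\ldots,\varphi_m$, $\psi$, and $\theta_w$ ($w \in W$), each an
  inequality between two constants of its own, and let $X = \emptyset$. Any
  assignment of degrees to these atoms is realized by an algebra with
  $\LL$-order: take the constants as elements and give degree $0$ to all other
  pairs of distinct elements. For $U \subseteq W$, define $\Sigma_U$ by
  \begin{align*}
    \Sigma_U(\bphi^k \Rightarrow \theta_w) = a, \qquad
    \Sigma_U(\theta_w \Rightarrow \psi) = 1
    \qquad (w = \tu{k,a} \in U),
  \end{align*}
  and by $0$ elsewhere. If the atoms $\varphi_j$ have values $c_j$ in a model
  of $\Sigma_U$, then $\psi$ has value at least $P_U(c)$. For each $c$, the
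  value $P_U(c)$ occurs in a model, namely with $\theta_{\tu{k,a}}$ having
  value $a \otimes c^k$. Hence
  $\val[\Sigma_U]{\bphi^\alpha \Rightarrow \psi} = E_\alpha(U)$. Each proof
  from $\Sigma_W$ is a proof from $\Sigma_U$ for a finite $U$. Completeness of
  the system therefore yields the inequality $\leq$ in~\eqref{eqn:ec}.
\end{proof}

\begin{remark}\label{rem:compl}
  (a)
  If $\LL$ has no infinite strictly increasing sequence, then $L$ is
  Noetherian, so $\LL$ is envelope compact by Lemma~\ref{le:basis}. Complete
  Heyting algebras are envelope compact as well. Indeed, $\otimes = \wedge$
  gives $c^\alpha \leq c^k$ for all $k$, so~\eqref{eqn:top} is an equality.

  (b)
  The rules in~\cite{Vy:Fil} are required to preserve non-empty suprema in
  each degree. This is true of $\Cut$, of $\Inv$, and of $\Env$ for $m = 0$.
  It is true of all instances of $\Env$ over Heyting algebras and,
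  by~\eqref{eqn:ec}, over envelope compact chains. We do not claim it for
  other $\LL$, nor that envelopes are computable in general.

  (c)
  Let $D$ be Noetherian and let $\Sigma$ be a $D$-valued theory vanishing
  outside atoms. Proofs in the system of~\cite{Vy:Fil} have degrees in
  $D^\otimes \cup \{0\}$. So the supremum in the completeness theorem of that
  paper reduces to finitely many proofs, and to one proof if $\LL$ is a chain.
\end{remark}

\subsection{Disjunctive Assumptions}
An \emph{alternative} is a non-empty finite set $H$ of weighted formulas. We
say that $\MM$ satisfies $H$ if, for each $v$, some member of $H$ holds in
$\tu{\MM,v}$. For a set $\Theta$ of alternatives, $\val[\Theta]{\chi}$ is the
infimum of $\val{\chi}$ over all $v$ and all $\MM$ satisfying every member
of $\Theta$. Over a chain, alternatives express suprema in consequents and
infima in premises. For instance, $\Gamma \Rightarrow \psi \vee \psi'$ holds to
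degree $a$ iff one of $\Gamma \Rightarrow \psi$ and $\Gamma \Rightarrow \psi'$
does. This covers linearity of $\ineq$, and also~\eqref{eqn:com} with $\wedge$
in place of $\otimes$.

A \emph{proof by cases} of $\tu{\chi,b}$ from $\Theta$ starts with finitely
many substitution instances $H_1,\ldots,H_n$ of members of $\Theta$. For each
$\gamma \in H_1 \times \cdots \times H_n$, it provides a proof of some
$\tu{\chi,b_\gamma}$ which has the entries of $\gamma$ as assumptions and does
not use $\Inv$. Its degree is $b = \bigwedge_\gamma b_\gamma$.

\begin{theorem}\label{th:cases}
  Let $\Theta$ be a set of alternatives and let $\chi$ be a formula.
  \begin{itemize}
  \item[(a)]
    If the degrees occurring in $\Theta$ form a Noetherian set, then
    $\tu{\chi,\val[\Theta]{\chi}}$ has a proof by cases.
  \item[(b)]
    Let $\LL$ be a chain. If $\LL$ is envelope compact or $\chi$ is an atom,
    then $\val[\Theta]{\chi}$ is the supremum of the degrees of the proofs by
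    cases of $\chi$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Put $d = \val[\Theta]{\chi}$. If $\MM$ satisfies $\Theta$, then
  by~\eqref{eqn:subst} each $v$ makes all entries of some $\gamma$ hold. By
  Lemma~\ref{le:sound}, proofs by cases have degrees at most $d$.

  Let $\Omega$ be the product of all substitution instances of members of
  $\Theta$, viewed as finite discrete spaces. It is compact. For
  $\omega \in \Omega$, let $S_\omega$ be the set of entries of $\omega$. The
  pairs which Lemma~\ref{le:model} provides for $S_\omega$ are generated, so
  their algebras satisfy $\Theta$ by~\eqref{eqn:subst}. Hence
  $d \leq E_\alpha(W(S_\omega))$.

  In case (a), Lemma~\ref{le:basis} gives a proof of $\chi$ from $S_\omega$,
  without $\Inv$, of degree at least $d$. In case (b), fix any $b < d$. Then
  \eqref{eqn:ec} gives such a proof of degree greater than $b$. The proof uses
  finitely many coordinates of $\omega$, so it works on the open set of all
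  $\omega'$ which agree with $\omega$ there. Finitely many of these open sets
  cover $\Omega$. Let $H_1,\ldots,H_n$ be all the coordinates involved in
  them. Each $\gamma \in H_1 \times \cdots \times H_n$ extends to a point
  of $\Omega$ and thus contains the assumptions of one of the chosen proofs.
  We obtain a proof by cases whose degree is at least $d$ in case (a) and
  greater than $b$ in case (b).
\end{proof}

\section{Completeness over Continuous T-Norms}\label{sec:tnorm}
In this section, we determine which continuous t-norms are envelope compact.
We treat the two kinds of components first and their ordinal sums afterwards.
Basic facts on rational polyhedra and linear programming are
taken from~\cite{Sch}.

\subsection{The \L ukasiewicz and Product T-Norms}
For the product t-norm, the relevant tuples $c$ range over the non-compact set
$(0,1]^m$. Integrality of the exponents makes up for this.

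\begin{lemma}\label{le:lin}
  Let $\beta \geq 0$. Consider a system of inequalities $u_i \cdot x \geq b_i$
  $(i \in I)$ with $u_i \in \mathbb{Z}^m$, $u_i \geq -\alpha$, and real
  $b_i \leq \beta$. If each finite subsystem has a solution in $[0,\infty)^m$,
  then so does the whole system.
\end{lemma}
\begin{proof}
  Add the inequalities $x_j \geq 0$ to the system. By Dickson's lemma applied
  to the vectors $u_i + \alpha$, there is a finite $I_0 \subseteq I$, which we
  take to include the added inequalities, such that each $u_i$ dominates some
  $u_{i'}$ with $i' \in I_0$. So the cone
  \begin{align*}
    Z = \{z \in \mathbb{R}^m;\, u_i \cdot z \geq 0 \text{ for all } i \in I\}
  \end{align*}
  is already defined by the indices in $I_0$. As a rational polyhedral cone,
  it is generated by finitely many integer vectors. Let $y \geq 0$ be their
  sum and put $J = \{i \in I;\, u_i \cdot y = 0\}$. If $i \in J$, then $u_i$
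  is orthogonal to each generator and hence to $Z$. If $i \notin J$, then
  $u_i \cdot y \geq 1$.

  We first solve the subsystem indexed by $J$. Let $V$ be the linear span of
  $\{u_i;\, i \in J\}$ and put
  $Q = \{x \in V;\, u_i \cdot x \geq b_i \text{ for all } i \in J \cap I_0\}$.
  If $Q$ were unbounded, there would be a non-zero $z \in V$ with
  $u_i \cdot z \geq 0$ for all $i \in J \cap I_0$. Then
  $y + \varepsilon z \in Z$ for small $\varepsilon > 0$, so $u_i \cdot z = 0$
  for all $i \in J$. This is impossible for a non-zero $z \in V$. Hence $Q$ is
  compact. Orthogonal projection onto $V$ does not change $u_i \cdot x$ for
  $i \in J$. So any finitely many inequalities indexed by $J$ have a common
  solution in $Q$. By compactness, some $x$ solves all of them.

  If $y_j = 0$, then the inequality $x_j \geq 0$ has its index in $J$. After
  adding a multiple of $y$ to $x$, we may therefore assume $x \geq 0$. Put
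  $\tau = \beta + \alpha \cdot x$. The vector $x + \tau y$ still solves the
  inequalities indexed by $J$, and for $i \notin J$ we have
  $u_i \cdot (x + \tau y) \geq -\alpha \cdot x + \tau = \beta \geq b_i$.
\end{proof}

\begin{lemma}\label{le:arch}
  The \L ukasiewicz and product t-norms are envelope compact.
\end{lemma}
\begin{proof}
  Let $d$ be the right-hand side of~\eqref{eqn:ec}. It suffices to show that
  $E_\alpha(W) \leq b$ whenever $d < b < 1$. For each finite $U \subseteq W$,
  the set
  \begin{align*}
    C_U = \{c \in [0,1]^m;\, (c^\alpha \rightarrow P_U(c)) \leq b\}
  \end{align*}
  is non-empty, and it shrinks as $U$ grows.

  In the \L ukasiewicz case, $\rightarrow$ is continuous. So the sets $C_U$
  are compact and have a common point $c$. Since $P_W(c) = \sup_U P_U(c)$,
  continuity gives $(c^\alpha \rightarrow P_W(c)) \leq b$.

  In the product case, $c \in C_U$ means that $c^\alpha > 0$ and
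  $ac^k \leq bc^\alpha$ for all $\tu{k,a} \in U$. Then all $c_j$ are positive.
  With $x_j = -\log c_j$, the conditions become
  \begin{align*}
    (k - \alpha) \cdot x \geq \log(a/b)
    \qquad (\tu{k,a} \in U,\ a > 0).
  \end{align*}
  Lemma~\ref{le:lin} with $\beta = -\log b$ gives one $x \geq 0$ satisfying
  them for all $U$. For the corresponding $c$ we have $c^\alpha > 0$ and
  $P_W(c) \leq bc^\alpha$, so $E_\alpha(W) \leq b$.
\end{proof}

For these two t-norms, the envelope rule has an elementary substitute:
\begin{align*}
  \Mean\colon\ \frac{\tu{\Gamma_1 \Rightarrow \psi,a_1},\ldots,
    \tu{\Gamma_n \Rightarrow \psi,a_n}}{
    \tu{\Gamma \Rightarrow \psi,\mu(a_1,\ldots,a_n)}}
  \qquad\text{if } \Gamma_1\cdots\Gamma_n \subseteq \Gamma^n.
\end{align*}
Here $n \geq 1$, premises may be repeated, and $\subseteq$ is inclusion of
multisets. The function $\mu$ is the arithmetic mean for the \L ukasiewicz
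t-norm and the geometric mean for the product t-norm.

\begin{theorem}\label{th:mean}
  Over the \L ukasiewicz t-norm and over the product t-norm, the axioms with
  $\Cut$, $\Inv$, and $\Mean$ form a Pavelka-style complete system. If the
  range of $\Sigma$ contains no infinite strictly increasing sequence, the
  system proves $\tu{\chi,\val[\Sigma]{\chi}}$ from $\Sigma$ for every $\chi$.
\end{theorem}
\begin{proof}
  Let $g(a) = 1-a$ or $g(a) = -\log a$, respectively. The premises of $\Mean$
  hold in $\tu{\MM,v}$ iff
  $g(\val{\psi}) \leq g(a_i) + \sum_{\varphi \in \Gamma_i} g(\val{\varphi})$
  for all $i$, with multiplicities counted. Averaging these inequalities shows
  that $\Mean$ is sound. In view of Lemmas~\ref{le:noeth} and~\ref{le:arch}
  and Theorems~\ref{th:exact} and~\ref{th:pav}, it remains to simulate $\Env$.

  Let $U = \{\tu{k_i,a_i};\, i = 1,\ldots,n\}$. Formulas with degree $0$ are
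  always available, so assume $E_\alpha(U) > 0$. Pairs with degree $0$ do not
  affect $P_U$. We delete them in the product case, and we add the pair
  $\tu{0,0}$ in the \L ukasiewicz case. Put
  $h(x) = \min_i\bigl(g(a_i) + (k_i - \alpha) \cdot x\bigr)$. We claim that
  \begin{align}
    g(E_\alpha(U)) = \sup\{h(x);\, x \in [0,\infty)^m\}.
    \label{eqn:lp}
  \end{align}
  Tuples with $c^\alpha = 0$ do not affect the envelope. The others correspond,
  via $x_j = g(c_j)$, to the vectors $x \geq 0$ with $\alpha \cdot x < g(0)$,
  and for them $g(c^\alpha \rightarrow P_U(c)) = \max(0,h(x))$. Further
  vectors $x$ exist only in the \L ukasiewicz case, where the added pair
  gives $h(x) \leq 1 - \alpha \cdot x \leq 0$. As $h(0) \geq 0$,
  \eqref{eqn:lp} follows.

  The value in~\eqref{eqn:lp} is finite. By linear programming duality, it is
  the minimum of $\sum_i \lambda_i g(a_i)$ subject to $\lambda_i \geq 0$,
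  $\sum_i \lambda_i = 1$, and $\sum_i \lambda_i k_i \leq \alpha$. These
  constraints define a rational polytope, so the minimum is attained at
  a rational vertex $\lambda$. Let $N$ be a common denominator of its entries.
  Then $\Mean$, applied to $N\lambda_i$ copies of the $i$th premise for
  each $i$, yields $\tu{\bphi^\alpha \Rightarrow \psi,E_\alpha(U)}$.
\end{proof}

\begin{example}
  Consider the product t-norm, and let $\varphi$ and $\psi$ be inequalities
  built from four distinct constants. From $\tu{\psi,a}$ and
  $\tu{\varphi\varphi \Rightarrow \psi,1}$, the rule $\Mean$ infers
  $\tu{\varphi \Rightarrow \psi,\sqrt{a}}$. This degree is optimal. For
  $a > 0$, give $\varphi$ the value $\sqrt{a}$ and $\psi$ the value $a$. For
  $a = 0$, use values $c$ and $c^2$ with $c$ tending to $0$.

  Theorem~\ref{th:mean} does not survive adding truth constants as
  consequents. The formulas $\varphi \Rightarrow \overline{1/n}$ $(n \geq 1)$
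  would entail $\varphi \Rightarrow \psi$ to degree $1$, while any finitely
  many of them would entail it to degree $0$.
\end{example}

\subsection{Ordinal Sums}
Let $\otimes$ be any continuous t-norm. We say that $K \subseteq \NN^m$
\emph{covers} $\alpha$ if there are $k_1,\ldots,k_n \in K$, with $n \geq 1$ and
repetitions allowed, such that $k_1 + \cdots + k_n \leq n\alpha$. This notion
does not depend on the t-norm, which lets us pass information between
components. For $W \subseteq \NN^m \times [0,1]$ and $b \in [0,1]$, put
\begin{align*}
  K_b = \{k;\, \tu{k,a} \in W \text{ for some } a > b\}.
\end{align*}

\begin{lemma}\label{le:cover}
  Let $m \geq 1$ and $W \subseteq \NN^m \times [0,1]$.
  \begin{itemize}
  \item[(a)]
    If $K_b$ covers $\alpha$, then $E_\alpha(U) > b$ for some finite
    $U \subseteq W$.
  \item[(b)]
    Let $[l,r]$ be a component. If $r \leq E_\alpha(W)$, or if the component
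    is of product type and $l < E_\alpha(W)$, then $K_l$ covers $\alpha$.
  \end{itemize}
\end{lemma}
\begin{proof}
  (a)
  Take $\tu{k_i,a_i} \in W$ with $a_i > b$ and
  $k_1 + \cdots + k_n \leq n\alpha$. It is enough to show that
  $c^\alpha \leq \max_i c^{k_i}$ for all $c$, since then the envelope of these
  pairs is at least $\min_i a_i$. Let $u = \min_j c_j$. If $u$ is idempotent,
  then $c^\alpha = u \leq c^{k_1}$. Otherwise $l < u < r$ for a component
  $[l,r]$ with generator $g$. Replacing each $c_j$ by
  $c_j \otimes r = \min(c_j,r)$ leaves $c^\alpha$ unchanged and does not
  increase any $c^{k_i}$. So assume $c \in (l,r]^m$ and put $x_j = g(c_j)$.
  Some $i$ satisfies $k_i \cdot x \leq \alpha \cdot x$, and then
  $c^{k_i} \geq c^\alpha$.

  (b)
  Suppose that $K_l$ does not cover $\alpha$, and let $K'$ be the finite set
  of its minimal elements. No convex combination of $K'$ is below $\alpha$,
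  because otherwise there would be one with rational coefficients. Separating
  $\alpha$ from the closed convex set $\operatorname{conv}K' + [0,\infty)^m$
  and rescaling, we get $x \geq 0$ with
  $k \cdot x \geq \alpha \cdot x + 1$ for all $k \in K_l$. If $K_l$ is empty,
  take $x = 0$.

  Let $g$ be a generator of $[l,r]$ and put $b = \min(E_\alpha(W),r)$. By
  assumption, $g(b) = 0$ or $g(b) < \infty = g(l)$. In both cases there is
  a real $\tau > g(b)$ with $\tau(\alpha \cdot x + 1) < g(l)$. Put
  $c_j = g^{-1}(\tau x_j)$, which is defined since $x_j \leq \alpha \cdot x$,
  and put $z = g^{-1}(\tau(\alpha \cdot x + 1))$. For $\tu{k,a} \in W$, either
  $a \leq l \leq z$, or $k \in K_l$ and hence $c^k \leq z$. Thus
  $P_W(c) \leq z$. On the other hand,
  $g(b \otimes c^\alpha) \leq g(b) + \tau\,\alpha \cdot x < g(z)$, so
  $b \otimes c^\alpha > z$. This contradicts $b \leq E_\alpha(W)$.
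\end{proof}

Call $p \in (0,1)$ \emph{critical} if both of the following hold:
\begin{itemize}
\item[(C1)]
  there are non-idempotent elements below $p$ arbitrarily close to $p$;
\item[(C2)]
  $p$ is the left endpoint of a \L ukasiewicz component or of a non-degenerate
  closed interval of idempotents.
\end{itemize}

\begin{theorem}[classification]\label{th:tnorm}
  For a continuous t-norm, the following are equivalent.
  \begin{itemize}
  \item[(i)]
    The t-norm is envelope compact, i.e., the equivalent conditions of
    Theorem~\ref{th:pav} hold.
  \item[(ii)]
    The function
    $\rho(a) = \bigwedge_{c \in [0,1]}\bigl(c \rightarrow (a \vee c^2)\bigr)$
    is left-continuous on $(0,1]$.
  \item[(iii)]
    There is no critical point.
  \end{itemize}
\end{theorem}
\begin{proof}
  Assume (i). For $p > 0$, apply~\eqref{eqn:ec} with $m = 1$, $\alpha = 1$,
  and $W = \{\tu{2,1}\} \cup \{\tu{0,a};\, a < p\}$. This gives
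  $\rho(p) = \sup_{a<p}\rho(a)$. As $\rho$ is isotone, (ii) follows.

  To see that (ii) implies (iii), let $p$ be critical. It is idempotent
  by (C2). For $a < p$, choose a non-idempotent $c \in (a,p)$. Then
  $p \otimes c = c > a \vee c^2$, so $\rho(a) < p$. By (C2), there is $b > p$
  such that $b^2 = p$ or $[p,b]$ consists of idempotents. In both cases
  $b \otimes c \leq p \vee c^2$ for $c \leq b$, and for $c \geq b$ we have
  $b \otimes c \leq c^2$. So $\rho(p) \geq b > p$, and (ii) fails.

  Now assume (iii). Put $E = E_\alpha(W)$, let $d$ be the right-hand side
  of~\eqref{eqn:ec}, and suppose $d < E$. Then $m \geq 1$. Call $b$
  \emph{reached} if $b \leq E_\alpha(U)$ for some finite $U \subseteq W$. The
  degree $0$ and all degrees below $d$ are reached. We obtain a contradiction
  by reaching a degree above $d$. We need two observations.

  \emph{Observation 1. No component $[l,r]$ satisfies $d \leq l$ and
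    $r \leq E$, and no product component has left endpoint $d$.}
  Otherwise $K_l$ covers $\alpha$ by Lemma~\ref{le:cover}(b). Then so does
  $K_d \supseteq K_l$, and Lemma~\ref{le:cover}(a) contradicts the definition
  of $d$.

  \emph{Observation 2. If $d$ satisfies (C2), $d \leq b < E$, and $[d,b]$
    consists of idempotents, then $b$ is reached.}
  Since $d$ is not critical, either $d = 0$ or (C1) fails at $d$. So there is
  a reached $u \leq d$ such that $[u,b]$ consists of idempotents. Choose
  a finite $U \subseteq W$ with $u \leq E_\alpha(U)$. By~\eqref{eqn:top}, we
  may assume that $U$ contains some $\tu{k,a}$ with $a \geq b$. Given $c$, put
  $x = b \otimes c^\alpha$. If $x \leq u$, then
  $x \leq \min(u,c^\alpha) = u \otimes c^\alpha \leq P_U(c)$. Otherwise $x$ is
  an idempotent lying below $a$ and below each $c_j$, so
  $x \leq a \otimes c^k \leq P_U(c)$. Hence $b \leq E_\alpha(U)$.

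  \emph{Case 1: no component satisfies $l \leq d < r$.} Then $d$ is
  idempotent. A component meeting $(d,E)$ has $d < l < E$, and $E < r$ by
  Observation~1. There is at most one such component. So $[d,b]$ consists of
  idempotents for some $b \in (d,E)$. By Observation~2, $b$ is reached,
  a contradiction.

  \emph{Case 2: $l \leq d < r$ for a component $C = [l,r]$.} First, $l$ is
  reached. This is clear if $l < d$. If $l = d$, then $C$ is a \L ukasiewicz
  component by Observation~1, and Observation~2 applies with $b = d$.

  Let $q(x) = (x \vee l) \wedge r$. Since $l$ and $r$ are idempotent,
  $q\colon [0,1] \to C$ is a surjective monoid homomorphism preserving all
  suprema. For $U \subseteq W$, put $qU = \{\tu{k,q(a)};\, \tu{k,a} \in U\}$.
  With the superscript $C$ denoting computation in $C$, we have
  $q(P_U(c)) = P^C_{qU}(q(c))$. Applying $q$ to
  $E \otimes c^\alpha \leq P_W(c)$ gives $E^C_\alpha(qW) \geq q(E) > d$. Pick
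  $b$ with $d < b < q(E)$. By Lemma~\ref{le:arch} and because $l$ is reached,
  there is a finite $U \subseteq W$ with
  \begin{align*}
    b \leq E^C_\alpha(qU) \qquad\text{and}\qquad l \leq E_\alpha(U).
  \end{align*}
  Given $c \in [0,1]^m$, put $x = b \otimes c^\alpha$ and $y = P_U(c)$. If
  $x \leq l$, the second inequality gives
  $x \leq \min(l,c^\alpha) = l \otimes c^\alpha \leq y$. If $x > l$, the first
  gives $x = q(x) \leq q(y)$. Then $q(y) > l$, which implies $q(y) \leq y$. In
  both cases $x \leq y$. So $b$ is reached, a contradiction.
\end{proof}

\begin{example}
  Write $\text{\L}$, $\Pi$, and $\mathrm{G}$ for the \L ukasiewicz, product,
  and minimum t-norms, and list ordinal summands from the bottom up. Our
  system is Pavelka-style complete over $\Pi \oplus \Pi$,
  $\text{\L} \oplus \Pi$, and $\mathrm{G} \oplus \text{\L} \oplus \Pi$. Over
  $\text{\L} \oplus \text{\L}$, $\Pi \oplus \text{\L}$, and
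  $\Pi \oplus \mathrm{G}$, the junction of the summands is critical, so some
  language has no Pavelka-style complete finitary system. Even for these,
  Theorem~\ref{th:exact} gives exact completeness for every theory whose range
  has no infinite strictly increasing sequence.
\end{example}

\section{Application: Orders Relative to a Similarity}\label{sec:appl}
Remark~1(c) of~\cite{Vy:Fil} asks whether the results of that paper have
counterparts for fuzzy orders which are $\otimes$-antisymmetric with respect to
a similarity, as in~\cite{BoDeFo}. The conditions defining such orders are
formulas in our sense, which leads to a positive answer.

\begin{definition}
  An \emph{algebra with similarity-based order} is a non-empty $F$-algebra
  with maps ${\approx},{\ineq}\colon M \times M \to L$, both satisfying
  \eqref{eqn:tra} and~\eqref{eqn:com}, such that $\approx$ is symmetric,
  $(x \approx y) = 1$ iff $x = y$, and
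  \begin{align*}
    (x \ineq y) \otimes (y \ineq x) \leq (x \approx y) \leq (x \ineq y).
  \end{align*}
\end{definition}

The order does not determine the similarity in general, so we admit atoms
$s \approx t$ in addition to $s \ineq t$. We extend the axioms by their
versions for $\approx$ and by
\begin{align*}
  s \approx t \Rightarrow t \approx s, \qquad
  s \approx t \Rightarrow s \ineq t, \qquad
  (s \ineq t)(t \ineq s) \Rightarrow s \approx t.
\end{align*}
The rules are unchanged.

\begin{theorem}\label{th:sim}
  With these atoms and axioms, Theorems~\ref{th:exact}, \ref{th:pav},
  \ref{th:cases}, \ref{th:mean}, and~\ref{th:tnorm} hold for entailment over
  algebras with similarity-based order. In particular,
  $\prv{\psi} = \val[\Sigma]{\psi}$ for every $\LL$, every theory $\Sigma$,
  and every atom $\psi$ of either kind, with $\Cut$ and $\Inv$ as the only
  rules.
\end{theorem}
\begin{proof}
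  The class of models enters the proofs in three places. The first is the
  validity of the axioms, which holds by definition. The second is
  Lemma~\ref{le:term}. By the new axioms, $s \sim t$ iff $e(s \approx t) = 1$.
  By symmetry and transitivity, $([s] \approx [t]) = e(s \approx t)$ is then
  well defined, and it equals $1$ iff $[s] = [t]$. The remaining conditions
  are expressed by axioms. The third place is the construction of
  countermodels in Theorems~\ref{th:exact} and~\ref{th:pav}. In those
  structures, one of $(x \ineq y)$ and $(y \ineq x)$ is $0$ whenever
  $x \neq y$. So they become algebras with similarity-based order when
  $\approx$ is the two-valued identity relation.
\end{proof}

\subsubsection*{Conclusions}
Completeness of fuzzy inequational logic extends to residuated implications
between inequalities, within two sharp bounds. Exact completeness holds over
any complete residuated lattice precisely for the Noetherian sets of degrees.
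Pavelka-style completeness for all theories and languages holds precisely over
the envelope compact lattices, which among continuous t-norms are those without
a critical point. We do not know a similarly explicit description for
left-continuous t-norms.

\end{document}
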